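# A sharp exact penalty for bilevel programs with a linear or ridge-separable convex vector lower level

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bilevel programming; Multiple objective programming; Exact penalty; Error bounds

**Abstract.** We study optimistic bilevel programs whose follower returns a weakly efficient point of a multiobjective problem with linear constraints and a fixed constraint matrix. Each objective of the follower is a linear function plus a sum, possibly empty, of convex functions of fixed linear forms. The leader's objective is $L$-Lipschitz in the follower's variable. In place of the gap function, we penalize the smallest shift of the data that makes a point weakly efficient. The penalized problem has the same global and local solutions as the bilevel program for every parameter $\mu>L\kappa$. For given norms, the explicit constant $\kappa$ depends only on the constraint matrix and the linear forms, and the threshold is attained for every choice of them. For a linear follower with constant costs, one version of the penalty is concave and another is computable in polynomial time. In the maximum norm, for each integer value $\kappa\ge3$ and with the number of objectives part of the input, every normalized penalty with a smaller worst-case threshold is NP-hard to evaluate.

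## 1. Introduction

A bilevel program models two decision makers who act in turn. The leader fixes $x$, the follower answers with a solution $y$ of a problem parameterized by $x$, and the leader's cost depends on both. When the follower has several objectives, the program is called semivectorial. The admissible answers then form a weakly efficient set, which is implicitly defined and usually nonconvex, even for linear data. It is natural to replace this constraint by a penalty term and to ask how large the penalty parameter must be.

We consider the problem
$$(P)\qquad \operatorname*{Min}_{x\in X,\ y\in\mathscr E(x)}F(x,y),$$
where $\mathscr E(x)$ is the set of weakly efficient solutions of
$$MOP(x)\qquad \operatorname*{Min}_{y\in Y(x)}\ \big(f_1(x,y),\dots,f_r(x,y)\big),\qquad Y(x)=\{y\in\mathbb R^m: Gy\le\beta(x)\}.$$

Bonnel and Morgan (2006) treated semivectorial programs by an exterior penalty. Ankhili and Mansouri (2009, Theorem 3.3) proved that the gap function
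$$h(x,y)=\sup_{u\in Y(x)}\ \min_{j}\ \big(f_j(x,y)-f_j(x,u)\big)$$
is an exact penalty for global solutions. They assume that $f(x,y)=Cy$, that $F$ is concave and that the constraint region is a polytope. Their bound on the parameter is the oscillation of $F$ divided by the least positive value of $h$ at a vertex, so it depends on all the data. Zheng and Wan (2011) proposed another penalty method.

Exactness for a Lipschitz function $F$ follows from an error bound (Clarke, 1983; Ye et al., 1997). Error bounds were studied by Le Thi et al. (2012) for concave constraints, by Liu et al. (2009) and Han (2026) for linear vector objectives, and by Tanabe et al. (2020) for strongly convex ones. Chen et al. (2025) base a penalty method on Hölder error bounds. For a scalar linear follower, Mehlitz et al. (2021) showed that $h$ is locally exact if only the right-hand side depends on $x$, and that this can fail if the cost depends on $x$. Kalmoun (2026) showed that a globally exact gap penalty may have infeasible local minimizers, and found parameters that exclude them for strongly monotone lower levels.

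To our knowledge, all the thresholds obtained in this way depend on the coefficients of the follower's objectives. For $h$ this cannot be avoided (Example 4.1). The distance to $\mathscr E(x)$ is an exact penalty without this defect, but it is NP-hard to evaluate (Theorem 4.1).

In this paper the objectives have the form
$$f_j(x,y)=C_j(x)\,y+\sum_{k=1}^q\varphi_{jk}(x,R_ky),\qquad j=1,\dots,r, \tag{1.1}$$
where the $R_k$ are the rows of a fixed matrix $R$ and each $\varphi_{jk}(x,\cdot)$ is convex. We call such objectives *ridge-separable*. They include linear objectives with costs depending on $x$ (take $q=0$), separable convex objectives, and convex quadratic objectives with constant Hessians. No smoothness or strict convexity is required.

We replace $h$ by a backward error $\psi$. Under the continuity and Lipschitz assumptions of Section 2, and without compactness, we obtain the following results.

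- The penalty $\psi$ is exact for global and local solutions whenever $\mu>L\kappa$, where $\kappa$ depends only on $G$, $R$ and the norms. This threshold is attained for every $G$ and $R$ (Theorem 3.2). The result covers problems for which no power of $h$ is exact (Example 3.1).
- In the setting of Ankhili and Mansouri, $\psi$ can be chosen concave, and its threshold is independent of $C$ and $r$. For a totally unimodular constraint matrix and the maximum norm, $\mu>L$ suffices. The exactness of $h$ follows as a corollary (Corollary 4.1).
- For linear followers and the maximum norm, the factor $\kappa$ is optimal among normalized penalties computable in polynomial time, for every integer $\kappa\ge3$, unless P = NP (Theorem 4.1).

Our main tool is a proximity lemma of a classical kind. For linear programs it goes back to Cook et al. (1986) and Mangasarian and Shiau (1987); see also Ekbatani et al. (2021). The exchange argument for separable convex functions is that of Granot and Skorin-Kapov (1990) and Hochbaum and Shanthikumar (1990). The idea of measuring stationarity by a radius also appears in the Goldstein modulus of Kong and Lewis (2024). Our contribution is the penalty built on these ideas, its exactness and its optimality.

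Section 2 contains the assumptions and an existence result. Section 3 introduces the penalty and proves the main theorem. Section 4 treats the linear case.

## 2. Preliminaries and existence of a solution

Let $G\in\mathbb R^{p\times m}$ and $R\in\mathbb R^{q\times m}$. Subscripts on matrices select rows. Set
$$\Omega=\{(x,y):x\in X,\ y\in Y(x)\},\qquad s(x,y)=\beta(x)-Gy,$$
and let $\Lambda$ be the unit simplex of $\mathbb R^r$. We fix a norm $\|\cdot\|$ on $\mathbb R^m$, in which distances are measured.

**Definition 2.1.** A feasible point of a multiobjective minimization problem is *weakly efficient* if no feasible point is strictly better in every objective.

The following assumptions hold throughout.

$(H_1)$ The set $X\subset\mathbb R^n$ is closed and $G$ has rank $m$. The maps $\beta:X\to\mathbb R^p$, $C:X\to\mathbb R^{r\times m}$ and $\varphi_{jk}:X\times\mathbb R\to\mathbb R$ are continuous, and each $\varphi_{jk}(x,\cdot)$ is convex.

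$(H_2)$ The function $F:\Omega\to\mathbb R$ is lower semicontinuous, and $|F(x,y)-F(x,y')|\le L\|y-y'\|$ for all $x\in X$ and $y,y'\in Y(x)$.

**Remark 2.1.** Ankhili and Mansouri take $Y(x)=\{y\ge0:Ax+By\le b\}$. Their problem is the case where $q=0$, $C$ is constant, $G=\binom{B}{-\mathrm{Id}}$ and $\beta(x)=(b-Ax,0)$. Their hypotheses imply $(H_1)$ and $(H_2)$, since a finite concave function on $\mathbb R^n\times\mathbb R^m$ is Lipschitz on compact sets.

A *shift* is a vector $\delta$ in $D=\mathbb R^p_+\times\mathbb R^q$. It tightens the constraints and translates the arguments of the nonlinear terms:
$$MOP(x,\delta)\qquad \operatorname*{Min}_{u}\ \Big(C_j(x)u+\sum_{k=1}^q\varphi_{jk}(x,R_ku+\delta_{p+k})\Big)_{j\le r}\quad\text{s.t.}\quad G_iu+\delta_i\le\beta_i(x),\ \ i\le p.$$
Let $\mathscr E(x,\delta)$ be the weakly efficient set of this problem. Then $\mathscr E(x,\delta)\subset Y(x)$ and $\mathscr E(x,0)=\mathscr E(x)$. Below, $\partial\varphi_{jk}$, $\varphi_{jk}^-$ and $\varphi_{jk}^+$ denote the subdifferential and the left and right derivatives in the second argument.

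**Lemma 2.1.** *Let $y$ be feasible for $MOP(x,\delta)$. Then $y\in\mathscr E(x,\delta)$ if and only if $y$ minimizes a weighted sum of the objectives of $MOP(x,\delta)$ over its feasible set, with some weight $\lambda\in\Lambda$. A given $\lambda$ has this property if and only if there are $\gamma\in\mathbb R_+^p$ and $\xi\in\mathbb R^q$ such that, for all $i$ and $k$,*
$$\begin{gathered}C(x)^{\mathrm T}\lambda+G^{\mathrm T}\gamma+R^{\mathrm T}\xi=0,\qquad \gamma_i\,\big(s_i(x,y)-\delta_i\big)=0,\\ \xi_k\in\sum_j\lambda_j\,\partial\varphi_{jk}(x,R_ky+\delta_{p+k}).\end{gathered}\tag{2.1}$$
*Moreover, the set $\{(x,y,\delta)\in X\times\mathbb R^m\times D: y\in\mathscr E(x,\delta)\}$ is closed.*

**Proof.** The first assertion is the scalarization theorem for convex problems (Ehrgott, 2005, Chapter 3). The second is the optimality condition for a finite convex function on a polyhedron (Rockafellar, 1970, Theorems 23.8, 23.9 and 27.4).

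For the last assertion, take a convergent sequence in the set, together with multipliers satisfying (2.1). Write $\xi_k=\sum_j\lambda_j\eta_{jk}$ with $\eta_{jk}\in\partial\varphi_{jk}(x,\tau_k)$, where $\tau_k=R_ky+\delta_{p+k}$. The $\eta_{jk}$ are bounded along the sequence, because
$$\varphi_{jk}(x,\tau_k)-\varphi_{jk}(x,\tau_k-1)\le\eta_{jk}\le\varphi_{jk}(x,\tau_k+1)-\varphi_{jk}(x,\tau_k).$$
Pass to a subsequence along which $\lambda$ and $\eta$ converge and $S=\{i:s_i(x,y)=\delta_i\}$ is constant. Feasibility, the equalities indexed by $S$ and the subgradient inequalities persist in the limit. The cone generated by the vectors $G_i^{\mathrm T}$, $i\in S$, is closed. Hence (2.1) holds at the limit for some $\gamma\ge0$ supported in $S$. □

**Theorem 2.1.** *If $\Omega$ is nonempty and compact, then $(P)$ has a solution.*

**Proof.** By Lemma 2.1, the feasible set of $(P)$ is a closed subset of $\Omega$. It is nonempty, since a minimizer of $f_1(x,\cdot)$ over a nonempty $Y(x)$ is weakly efficient. The lower semicontinuous function $F$ attains its minimum on it. □

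Compactness is not assumed in what follows.

## 3. Exact penalization of the problem (P)

Fix a norm $|\cdot|$ on $\mathbb R^{p+q}$. For $(x,y)\in\Omega$, define
$$\psi(x,y)=\inf\{|\delta|:\ \delta\in D,\ y\in\mathscr E(x,\delta)\},$$
with $\inf\emptyset=+\infty$. Let $W=\binom GR$, and call a set $I$ of $m$ row indices a *basis* if $W_I$ is invertible. Set
$$\kappa=\max\big\{\|W_I^{-1}\delta_I\|:\ I\text{ a basis},\ \delta\in D,\ |\delta|\le1\big\}\in(0,+\infty).\tag{3.1}$$
We write $\psi_\infty,\kappa_\infty$ when $|\cdot|$ is the maximum norm, and $\psi_1,\kappa_1$ when it is the $\ell_1$ norm.

**Lemma 3.1.** *The infimum defining $\psi$ is attained when it is finite. The function $\psi$ is lower semicontinuous on $\Omega$, and $\psi(x,y)=0$ if and only if $y\in\mathscr E(x)$.*

**Proof.** Bounded sequences of shifts have convergent subsequences. All three assertions therefore follow from the closedness in Lemma 2.1. □

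The next lemma shows that $\psi_\infty$ can be evaluated by bisection, with one linear feasibility problem per step, even when the objectives are nonlinear.

**Lemma 3.2.** *Let $(x,y)\in\Omega$ and $d\ge0$. Then $\psi_\infty(x,y)\le d$ if and only if the following linear system in $(\lambda,\gamma,\xi)$ is feasible:*
$$\begin{cases}\lambda\in\Lambda,\quad\gamma\ge0,\quad C(x)^{\mathrm T}\lambda+G^{\mathrm T}\gamma+R^{\mathrm T}\xi=0,\\ \gamma_i=0\quad\text{whenever } s_i(x,y)>d,\\ \sum_j\lambda_j\varphi_{jk}^-(x,R_ky-d)\le\xi_k\le\sum_j\lambda_j\varphi^+_{jk}(x,R_ky+d),\quad k\le q.\end{cases}\tag{3.2}$$
*Moreover, $\psi_\infty(x,y')\le\psi_\infty(x,y)+|W(y'-y)|_\infty$ for all $y'\in Y(x)$.*

**Proof.** For a convex function $g:\mathbb R\to\mathbb R$, the union of the sets $\partial g(\tau)$ over $\tau\in[a,b]$ is the interval $[g^-(a),g^+(b)]$. One inclusion is monotonicity. For the other, let $\xi$ lie in this interval and take $\tau$ minimizing $g(\tau)-\xi\tau$ on $[a,b]$; then $\xi\in\partial g(\tau)$. We apply this fact to $g=\sum_j\lambda_j\varphi_{jk}(x,\cdot)$.

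If $y\in\mathscr E(x,\delta)$ and $|\delta|_\infty\le d$, a solution of (2.1) solves (3.2). Conversely, let $(\lambda,\gamma,\xi)$ solve (3.2). For $i\le p$, put $\delta_i=s_i(x,y)$ if $\gamma_i>0$ and $\delta_i=0$ otherwise. Choose $\delta_{p+k}\in[-d,d]$ so that the inclusion in (2.1) holds. Then $|\delta|_\infty\le d$ and $y\in\mathscr E(x,\delta)$.

Finally, a solution of (3.2) for $(y,d)$ is also a solution for $(y',\,d+|W(y'-y)|_\infty)$. □

We now prove the proximity lemma in the form we need, with an exact constant and no boundedness assumption.

**Lemma 3.3.** *Let $c\in\mathbb R^m$, let $\theta_1,\dots,\theta_{p+q}:\mathbb R\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous, and set*
$$\Phi_\delta(u)=c^{\mathrm T}u+\sum_{k=1}^{p+q}\theta_k(W_ku+\delta_k).$$
*Suppose that $y$ minimizes $\Phi_\delta$ with a finite value, and that $\Phi_{\delta'}\not\equiv+\infty$. Then $\Phi_{\delta'}$ has a global minimizer in $y+Z$, where*
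$$Z=\operatorname{conv}\{W_I^{-1}(\delta-\delta')_I: I\text{ a basis}\}.$$

**Proof.** Put $\zeta=\delta-\delta'$ and take any $u$ with $\Phi_{\delta'}(u)<+\infty$. Let $a_k=W_ky+\delta_k$ and $b_k=W_ku+\delta'_k$, so that
$$b_k-a_k=W_k(u-y)-\zeta_k.$$
Choose $\sigma_k\in\{-1,1\}$ with $\sigma_k(b_k-a_k)\ge0$. The polyhedron
$$Q=\{v\in\mathbb R^m:\ \sigma_k(W_kv-\zeta_k)\ge0\ \text{ for all }k\}$$
contains $u-y$. It is pointed because $W$ has rank $m$, and each of its vertices has the form $W_I^{-1}\zeta_I$. A pointed polyhedron is the sum of the convex hull of its vertices and its recession cone. Hence
$$u-y=v+w,\qquad v\in Q\cap Z,\qquad\sigma_kW_kw\ge0\ \text{ for all }k.$$

Put $t_k=W_kv-\zeta_k$. Then $\sigma_kt_k\ge0$ and $\sigma_k(b_k-a_k-t_k)=\sigma_kW_kw\ge0$. Thus $t_k$ lies between $0$ and $b_k-a_k$, and convexity gives
$$\theta_k(a_k+t_k)+\theta_k(b_k-t_k)\le\theta_k(a_k)+\theta_k(b_k).$$
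Here $a_k+t_k=W_k(y+v)+\delta'_k$ and $b_k-t_k=W_k(u-v)+\delta_k$. Summing over $k$ and adding the linear terms, we get
$$\Phi_{\delta'}(y+v)+\Phi_\delta(u-v)\le\Phi_\delta(y)+\Phi_{\delta'}(u).$$
Since $\Phi_\delta(u-v)\ge\Phi_\delta(y)$, it follows that $\Phi_{\delta'}(y+v)\le\Phi_{\delta'}(u)$. The infimum of $\Phi_{\delta'}$ therefore equals its infimum over the compact set $y+Z$, where it is attained. □

**Theorem 3.1.** *Let $(x,y)\in\Omega$ with $\psi(x,y)<+\infty$. For each $t\in[0,1]$ there is $y_t\in Y(x)$ such that*
$$\|y_t-y\|\le t\,\kappa\,\psi(x,y),\qquad\psi(x,y_t)\le(1-t)\,\psi(x,y).$$
*In particular, $y_1\in\mathscr E(x)$ and $\operatorname{dist}(y,\mathscr E(x))\le\kappa\,\psi(x,y)$.*

**Proof.** Take $\delta\in D$ with $y\in\mathscr E(x,\delta)$ and $|\delta|=\psi(x,y)$, and a weight $\lambda$ given by Lemma 2.1. Let $c=C(x)^{\mathrm T}\lambda$, let $\theta_i$ be the indicator function of $(-\infty,\beta_i(x)]$ for $i\le p$, and let $\theta_{p+k}=\sum_j\lambda_j\varphi_{jk}(x,\cdot)$. Then $y$ minimizes $\Phi_\delta$ with a finite value.

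Put $\delta'=(1-t)\delta$. Since $\delta_i'\le\delta_i$ for $i\le p$, the value $\Phi_{\delta'}(y)$ is finite. By Lemma 3.3 and (3.1), $\Phi_{\delta'}$ has a minimizer $y_t$ with $\|y_t-y\|\le t\kappa|\delta|$. By Lemma 2.1, $y_t\in\mathscr E(x,\delta')\subset Y(x)$, so $\psi(x,y_t)\le(1-t)|\delta|$. □

**Remark 3.1.** Call $W$ *normalized* if $|Wv|_\infty\le\|v\|$ for all $v$. This can be arranged by rescaling the rows, together with $\beta$ and the arguments of the $\varphi_{jk}$, without changing $(P)$. For normalized $W$, Lemma 3.2 and Theorem 3.1 give
$$\psi_\infty(x,y)\le\operatorname{dist}(y,\mathscr E(x))\le\kappa_\infty\,\psi_\infty(x,y)\qquad\text{on }\Omega.\tag{3.3}$$
For any $W$ and any norms, the same two results show that $\psi(x,y)$ is finite exactly when $\mathscr E(x)\ne\emptyset$.

For $\mu>0$, the penalized problem is
$$(P_\mu)\qquad\operatorname*{Min}_{x\in X,\ y\in Y(x)}\ F(x,y)+\mu\,\psi(x,y).$$
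Its solutions, local or global, are understood to have a finite objective value. We can now state the main result.

**Theorem 3.2.** *Let the objectives have the form (1.1), assume $(H_1)$ and $(H_2)$, and let $\kappa$ be given by (3.1).*

1. *If $\mu\ge L\kappa$, then $(P)$ and $(P_\mu)$ have the same optimal value. If $\mu>L\kappa$, they have the same global solutions.*
2. *If $\mu>L\kappa$, they have the same local solutions.*
3. *For every $G$ of rank $m$, every $R$, every choice of the two norms and every $L>0$, the threshold $L\kappa$ is attained. That is, there is an instance with $r=1$ and linear $F$ for which the global solution sets of $(P)$ and $(P_\mu)$ differ whenever $\mu\le L\kappa$.*

**Proof.** Let $(x,y)\in\Omega$ with $\psi(x,y)<+\infty$. Theorem 3.1 and $(H_2)$ give, for $t\in[0,1]$,
$$F(x,y_t)+\mu\psi(x,y_t)\le F(x,y)+\mu\psi(x,y)-t(\mu-L\kappa)\,\psi(x,y).\tag{3.4}$$

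(1) The two objectives agree on the feasible set of $(P)$. By (3.4) with $t=1$, every point of finite penalized value can be replaced by a feasible point of $(P)$ whose value is no larger. The value decreases strictly if $\mu>L\kappa$ and $y\notin\mathscr E(x)$. Both assertions follow.

(2) Let $(x,y)$ be a local solution of $(P_\mu)$. Since $y_t\to y$ as $t\downarrow0$, inequality (3.4) forces $\psi(x,y)=0$. Thus $(x,y)$ is feasible for $(P)$, and hence a local solution of $(P)$.

Conversely, let $(\bar x,\bar y)$ be a local solution of $(P)$ with value $\bar F$. There are a neighbourhood $U$ of $\bar x$ and $\varepsilon>0$ such that $F\ge\bar F$ at all feasible points of $(P)$ with $x\in U$ and $\|y-\bar y\|\le2\varepsilon$. By lower semicontinuity, every $(x,y)\in\Omega$ close enough to $(\bar x,\bar y)$ satisfies
$$x\in U,\qquad\|y-\bar y\|\le\varepsilon,\qquad F(x,y)\ge\bar F-\mu\varepsilon/\kappa.$$
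If $\psi(x,y)\ge\varepsilon/\kappa$, then $F(x,y)+\mu\psi(x,y)\ge\bar F$. Otherwise $\|y_1-\bar y\|\le2\varepsilon$, and (3.4) gives
$$F(x,y)+\mu\psi(x,y)\ge F(x,y_1)\ge\bar F.$$
Hence $(\bar x,\bar y)$ is a local solution of $(P_\mu)$.

(3) Let $I$ and $\delta$ attain the maximum in (3.1), and put $v=W_I^{-1}\delta_I$, so that $\|v\|=\kappa$. Let $X$ be a single point, which we drop from the notation. For $i\le p$ set $\beta_i=\max\{\delta_i,G_iv\}$, which equals $\delta_i$ when $i\in I$. Take
$$f_1(y)=-\sum_{i\in I,\ i\le p}G_iy+\sum_{k\in I,\ k>p}|W_ky-\delta_k|.$$
Both $0$ and $v$ lie in $Y$. On $Y$, the function $f_1$ equals $\sum_{k\in I}|W_ky-\delta_k|$ up to a constant. Hence $\mathscr E=\{v\}$.

The point $0$ is feasible for the problem shifted by $\delta$. On the feasible set of that problem, the shifted objective equals $\sum_{k\in I}|W_ku|$. So $0$ solves it, and $\psi(0)\le|\delta|\le1$.

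Choose $g$ of dual norm one with $g^{\mathrm T}v=\kappa$, and let $F(y)=L\,g^{\mathrm T}y$. For $\mu\le L\kappa$ we have
$$F(0)+\mu\psi(0)\le\mu\le L\kappa=F(v).$$
Thus either $v$ does not solve $(P_\mu)$, or the point $0\notin\mathscr E$ solves it too. □

**Remark 3.2.** Let $\|\cdot\|$ be the maximum norm. If $W$ is integral and its minors have absolute value at most $\Delta$, Cramer's rule gives $\kappa_1\le\Delta$ and $\kappa_\infty\le m\Delta$. For network flow constraints and $R=\mathrm{Id}$ one has $\Delta=1$, whatever the number and the shape of the separable convex objectives. For general matrices $\kappa$ can be large.

**Remark 3.3.** Applying assertion (1) to $-F(x,\cdot)$ for a fixed $x$ gives, for $\mu\ge L\kappa$,
$$\sup_{y\in\mathscr E(x)}F(x,y)=\sup_{y\in Y(x)}\big(F(x,y)-\mu\psi(x,y)\big).$$
The same threshold therefore serves for the pessimistic problem.

Since the threshold is known in advance, one penalized problem is enough. That problem is still nonconvex in general.

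**Algorithm 3.1.**

*Initialization:* Take $\psi=\psi_\infty$, a parameter $\mu>L\kappa_\infty$ and a tolerance $\varepsilon\ge0$.

*Step 1:* Find an $\varepsilon$-optimal point $(x,y)$ of $(P_\mu)$.

*Step 2:* Obtain $\lambda$ from (3.2) with $d=\psi_\infty(x,y)$. Let $\hat y$ be a minimizer of $\sum_j\lambda_jf_j(x,\cdot)$ over $Y(x)$ that is nearest to $y$. Return $(x,\hat y)$.

Suppose that $(P)$ has a finite value $F^*$. The proof of Theorem 3.1 shows that $\hat y$ exists and that $\|\hat y-y\|\le\kappa_\infty\psi_\infty(x,y)$. Since $\hat y\in\mathscr E(x)$,
$$F^*\le F(x,\hat y)\le F^*+\varepsilon-(\mu-L\kappa_\infty)\,\psi_\infty(x,y).$$
The output is thus feasible and $\varepsilon$-optimal for $(P)$.

**Example 3.1.** Let $X=Y(x)=[0,1]$, $F(x,y)=-xy$ and $f(x,y)=(y,\,c(x)y)$, where $c(x)=e^{-1/x}$ for $x>0$ and $c(0)=0$. Then $\mathscr E(0)=[0,1]$ and $\mathscr E(x)=\{0\}$ for $x>0$, so $(P)$ has value $0$. The gap function is $h(x,y)=c(x)y$. For any $\mu,\alpha>0$ and all small $x>0$,
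$$F(x,1)+\mu\,h(x,1)^\alpha=-x+\mu e^{-\alpha/x}<0.$$
Hence no power of $h$ is exact. On the other hand $L=\kappa_\infty=1$, so $\psi_\infty$ is exact for every $\mu>1$.

Here $\psi_\infty(x,y)=y$ for $x>0$ and $\psi_\infty(0,y)=0$. Such a discontinuity is unavoidable under $(H_2)$. Indeed, a continuous penalty $\pi\ge0$ vanishing on the feasible set is not exact for $F(x,y)=-\big(x+\sqrt{\pi(x,1)}\big)y$, by the same comparison at $(x,1)$.

## 4. Linear case

In this section $q=0$, $C$ is constant and $\beta$ is affine. Set
$$\Gamma=\{(\lambda,\gamma)\in\Lambda\times\mathbb R^p_+:\ C^{\mathrm T}\lambda+G^{\mathrm T}\gamma=0\}.$$
We assume that $(P)$ is feasible, so that $\Gamma\neq\emptyset$. Let $\mathscr S$ be the family of sets $S\subset\{1,\dots,p\}$ that contain the support of $\gamma$ for some $(\lambda,\gamma)\in\Gamma$. This family does not depend on $x$.

**Lemma 4.1.** *On $\Omega$, with empty maxima and sums equal to $0$,*
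$$\psi_\infty(x,y)=\min_{S\in\mathscr S}\ \max_{i\in S}s_i(x,y),\qquad\psi_1(x,y)=\min_{S\in\mathscr S}\ \sum_{i\in S}s_i(x,y).$$
*Thus $\psi_1$ is the restriction of a concave piecewise affine function. For rational data, $\psi_\infty$ is computable in polynomial time.*

**Proof.** By Lemma 2.1, $y\in\mathscr E(x,\delta)$ if and only if $0\le\delta\le s(x,y)$ and $\{i:\delta_i=s_i(x,y)\}\in\mathscr S$. This gives both formulas, and the second is a minimum of finitely many affine functions. The value $\psi_\infty(x,y)$ is $0$ or one of the $p$ slacks. Binary search finds it with $\lceil\log_2(p+1)\rceil$ tests of (3.2). □

We do not claim that $\psi_1$ is computable in polynomial time.

**Corollary 4.1.** *In the linear case, the following assertions hold.*

1. *Let $Y(x)=\{y\ge0:Ax+By\le b\}$, where $B$ is integral and its minors have absolute value at most $\Delta$, with $\Delta\ge1$. Let $L$ refer to the maximum norm. Then the concave penalty $\psi_1$ is exact for global and local solutions whenever $\mu>L\Delta$, for all $A$, $b$, $C$ and $X$.*
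2. *Let $\gamma_0$ be the least positive entry of $\gamma$ over the vertices $(\lambda,\gamma)$ of $\Gamma$, with $\gamma_0=1$ if there is none. If $\mu>L\kappa_1/\gamma_0$, then the minimizers of $F+\mu h$ on $\Omega$ are exactly the global solutions of $(P)$.*

**Proof.** (1) The minors of $\binom B{-\mathrm{Id}}$ are, up to sign, minors of $B$, or $0$, or $1$. Apply Remark 3.2 and Theorem 3.2.

(2) By linear programming duality,
$$h(x,y)=\min\{\gamma^{\mathrm T}s(x,y):(\lambda,\gamma)\in\Gamma\}\qquad\text{on }\Omega.$$
The minimum is attained at a vertex, and the support of the corresponding $\gamma$ belongs to $\mathscr S$. Hence $h\ge\gamma_0\psi_1$. So $F+\mu h\ge F+\mu\gamma_0\psi_1$ on $\Omega$, and both sides equal $F$ on the feasible set of $(P)$. Theorem 3.2(1), with parameter $\mu\gamma_0$, gives the result. □

Assertion (2) recovers the exactness theorem of Ankhili and Mansouri without concavity or compactness. The dependence on $C$ lies entirely in the factor $1/\gamma_0$, which $\psi_1$ removes.

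**Remark 4.1.** In the linear case, a point is efficient if and only if it minimizes a weighted sum with positive weights (Isermann, 1974). Define $\psi$ with efficient points, and restrict $\Gamma$ to $\lambda>0$. The formulas of Lemma 4.1 remain valid and imply Lemma 3.1. The proof of Theorem 3.1 keeps $\lambda$ fixed. Hence Theorems 3.1 and 3.2 also hold for efficient solutions in this case.

It remains to ask whether another computable penalty could have a smaller threshold. The question needs a normalization, since multiplying a penalty by a constant divides its threshold. We call a penalty $\pi$ *normalized* if $0\le\pi\le\operatorname{dist}(\cdot,\mathscr E)$. This holds for every nonnegative $1$-Lipschitz function that vanishes on $\mathscr E$.

Let $\|\cdot\|$ be the maximum norm. For an integer $K\ge3$, let $\mathscr I_K$ be the class of rational data $(G,\beta,C)$, with no leader's variable, such that $Y$ is a nonempty polytope, the rows of $G$ have $\ell_1$ norm one, and $\kappa_\infty=K$. The dimensions and the number of objectives are arbitrary.

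**Theorem 4.1.** *Fix an integer $K\ge3$ and $\mu>0$. Consider rules that assign to each instance in $\mathscr I_K$ a normalized penalty $\pi:Y\to\mathbb R$ such that*
$$\inf_Y\,(F+\mu\pi)=\min_{\mathscr E}F\qquad\text{for every convex 1-Lipschitz }F.\tag{4.1}$$

1. *If $\mu\ge K$, then $\pi=\psi_\infty$ is such a rule, and it is computable in polynomial time.*
2. *If $\mu<K$, then for every such rule it is NP-hard to decide, given an instance and a rational $y\in Y$, whether $\pi(y)\le1$.*

**Proof.** Assertion (1) follows from (3.3), Theorem 3.2 and Lemma 4.1.

For (2) we use the NP-complete problem PARTITION (Garey and Johnson, 1979): given positive integers $a_1,\dots,a_N$ with $N\ge2$, decide whether $\sum_i\sigma_ia_i=0$ for some $\sigma\in\{-1,1\}^N$.

*The instance.* The variables are $u_i,v_i$ for $1\le i\le N$, and $w_0,\dots,w_N$. The polytope $Y$ is given by
$$v_i\ge0,\qquad(K-1)v_i\le2u_i,\qquad0\le u_i\le2K,\qquad0\le w_l\le2K.$$
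With $w_{N+1}=w_1$, the $2N$ objectives are
$$f_i^+=v_i+a_iw_0+w_i-w_{i+1},\qquad f_i^-=2u_i-(K-1)v_i-a_iw_0+w_i-w_{i+1}.$$
Let $y^0\in Y$ be the point with $(u_i,v_i)=(K,1)$ and $w_l=K$ for all $i$ and $l$.

The matrix $G$ is block diagonal, so $\kappa_\infty$ is the largest of the constants of its blocks. Each block $w_l$ has constant $1$. A block $(u,v)$ has the normalized rows
$$(0,-1),\qquad\tfrac1{K+1}(-2,\,K-1),\qquad(-1,0),\qquad(1,0).$$
The first two rows, with right-hand side $(\delta_1,\delta_2)\in[0,1]^2$, give
$$v=-\delta_1,\qquad u=-\tfrac12\big((K-1)\delta_1+(K+1)\delta_2\big),$$
and the largest norm of this solution is $K$. Every other basis contains a row $(\pm1,0)$, and gives $|u|\le1$ and $|v|\le(K+3)/(K-1)\le K$. So the instance belongs to $\mathscr I_K$.

For a weight $\lambda=(\lambda_i^\pm)\in\Lambda$, put $\nu_i=\lambda_i^++\lambda_i^-$ and $\nu_0=\nu_N$. The weighted sum of the objectives is
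$$\sum_{i=1}^N\Big(\lambda_i^+v_i+\lambda_i^-\big(2u_i-(K-1)v_i\big)\Big)+w_0\sum_{i=1}^Na_i(\lambda_i^+-\lambda_i^-)+\sum_{i=1}^N(\nu_i-\nu_{i-1})w_i.\tag{4.2}$$
It is minimized over $Y$ block by block.

*If a partition $\sigma$ exists, then $\operatorname{dist}(y^0,\mathscr E)\le1$.* Give weight $1/N$ to $f_i^+$ when $\sigma_i=1$, and to $f_i^-$ when $\sigma_i=-1$. The terms in $w$ vanish, so (4.2) is nonnegative on $Y$. Consider the point with all $w_l=K$, with $(u_i,v_i)=(K,0)$ when $\sigma_i=1$, and with $(u_i,v_i)=(K-1,2)$ when $\sigma_i=-1$. It lies in $Y$ and makes (4.2) zero, so it is weakly efficient. Its distance to $y^0$ is $1$.

*If $\operatorname{dist}(y^0,\mathscr E)<K$, then a partition exists.* Take $y\in\mathscr E$ with $\|y-y^0\|<K$, and a weight for which $y$ minimizes (4.2). Each $w_l$ lies in $(0,2K)$, so its coefficient in (4.2) is zero. Therefore
$$\nu_i=1/N\ \text{ for all }i,\qquad\sum_ia_i(\lambda_i^+-\lambda_i^-)=0.$$
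If $\lambda_i^+$ and $\lambda_i^-$ were both positive, the only minimizer in block $i$ would be $(0,0)$, which is at distance $K$ from $(K,1)$. So exactly one of them is positive, and $\sigma_i=N(\lambda_i^+-\lambda_i^-)$ defines a partition.

*Conclusion.* If a partition exists, normalization gives $\pi(y^0)\le1$. If none exists, apply (4.1) to $F(y)=\|y-y^0\|$. This yields
$$\mu\,\pi(y^0)\ge\operatorname{dist}(y^0,\mathscr E)\ge K,$$
so $\pi(y^0)>1$. □

The distance to $\mathscr E$ satisfies (4.1) with $\mu=1$, so assertion (2) applies to it in particular. We close with a comparison of $\psi_1$ and $h$ in the setting of Ankhili and Mansouri.

**Example 4.1.** Let $X$ be a point, $Y=[0,1]^m$ and $F(y)=-\sum_jy_j$. Take
$$f_1(y)=y_1,\qquad f_j(y)=y_j-2y_{j-1},\quad j=2,\dots,m.$$
The inequalities $f_j(v)\ge t$ for all $j$ force $v_j\ge(2^j-1)t$, and they hold with equality at $v_j=(2^j-1)t$. Hence
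$$h(y)=\min_j\frac{y_j}{2^j-1},\qquad\mathscr E=\{y\in Y:\min_jy_j=0\}.$$
In the same way, a point of a shifted box is weakly efficient exactly when one of its lower bounds is active. This gives $\psi_1(y)=\min_jy_j$. Both penalties are concave, and both have Lipschitz constant $1$ for the $\ell_1$ norm.

The value of $(P)$ is $1-m$, while $F+\mu h$ equals $-m+\mu/(2^m-1)$ at $(1,\dots,1)$. So $h$ is exact only if $\mu>2^m-1$. For the $\ell_1$ norm we have $L=\kappa_1=1$. By Theorem 3.2, $\psi_1$ is exact for every $\mu>1$, in every dimension.
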